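# Convexifying semialgebraic minimization and common solution problems by Hadamard metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a semialgebraic problem can be made convex by a semialgebraic Hadamard metric on its original domain. The data are a closed semialgebraic set, finitely many closed semialgebraic subsets, and one continuous semialgebraic function that has compact sublevel sets and attains its minimum at a common point of the subsets. We prove that such a metric exists if and only if there is a continuous, semialgebraic, memoryless contraction to a solution that lowers the function and preserves each subset. A third equivalent condition is collapsibility of the minimum set and of the descending links, compatibly with the subsets. In particular, a locally Lipschitz semialgebraic program with compact sublevel sets and a single Fritz John point is convex for some Hadamard metric. In the plane the criterion reduces to contractibility conditions and holds for arbitrary Hadamard metrics.

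**Keywords** Hadamard spaces · Common solution problem · Hidden convexity · Semialgebraic sets · Collapsibility

**Mathematics Subject Classification** 90C26 · 53C23 · 14P10 · 57Q10 · 47J25

## 1 Introduction

Let $C_1,\dots,C_N$ be subsets of a set $E$ and let $f:E\to\mathbb R$. We consider the problem of finding a point of

$$\Theta=\operatorname*{argmin}_E f\cap C_1\cap\dots\cap C_N. \tag{1.1}$$

When $E$ is a Hadamard space, the $C_i$ may be fixed point sets of nonexpansive mappings, zero sets of monotone operators, or solution sets of equilibrium problems. Under the usual hypotheses these sets are closed and convex. Algorithms for such problems were studied in (Khatibzadeh and Ranjbar 2017; Khatibzadeh and Mohebbi 2019; Moharami and Eskandani 2020), and Juagwon and Phuengrattana (2023) treated the three kinds together.

A principal reason for this theory is that a nonconvex problem may become convex when the metric is changed. Juagwon and Phuengrattana (2023), following Eskandani and Raeisi (2019), illustrate this with the metric

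$$d(x,y)=\sqrt{(x_1-y_1)^2+(x_1^2-x_2-y_1^2+y_2)^2} \tag{1.2}$$

on $\mathbb R^2$, which makes a function of Rosenbrock type convex. This metric is Euclidean in the coordinates $(x_1,x_1^2-x_2)$. The example therefore leaves open the question that determines the scope of the theory: *which problems are convex for some Hadamard metric?*

For Riemannian metrics, convexification was studied in (Udrişte 1994; Cruz Neto et al. 2006). Recently, Boumal et al. (2026) proved that a smooth, globally Polyak–Łojasiewicz function on a contractible complete manifold is convex for some complete Riemannian metric. Riemannian metrics cannot handle branching minimum sets, which Hadamard spaces allow.

For a space alone, with no function or subsets, the question is related to collapsibility. Adiprasito and Benedetti (2020) proved that CAT(0) complexes with convex vertex stars are collapsible, and Adiprasito and Funar (2015, 2024) constructed CAT(0) metrics on collapsible polyhedra. Isbell (1964) showed that a compact two-dimensional polyhedron is collapsible if and only if it has a free contraction, that is, a contraction with $h_s\circ h_t=h_{\max(s,t)}$. This fails in high dimensions (Berstein et al. 1978), but Gorelov (2021) proved it in all dimensions for piecewise linear contractions. He also asked for an invariant metric characterization of collapsibility.

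In this paper we answer the question for consistent semialgebraic problems (1.1) in which $f$ has compact sublevel sets, and for semialgebraic metrics, a class that contains (1.2). Theorem 3.6 says that a convexifying metric exists exactly when the problem has a semialgebraic descent, in the sense of Definition 2.5. No variables are added, the values of $f$ are unchanged, and no smoothness or nondegeneracy is assumed. We then derive a metric characterization of collapsibility, a first-order test for nonlinear programs, and a criterion for arbitrary Hadamard metrics in the plane. These are existence results and do not give an efficient way to find the metric. Only one function is convexified, and any other data enter through their solution sets.

## 2 Preliminaries

A *Hadamard space* is a complete CAT(0) space; see Bridson and Haefliger (1999). We write $(1-t)x\oplus ty$ for the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. In such a space,

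$$d\big(\tfrac12x\oplus\tfrac12y,\ \tfrac12x\oplus\tfrac12z\big)\le\tfrac12d(y,z). \tag{2.1}$$

Every metric on a subset of $\mathbb R^n$ is required to induce the Euclidean topology. We abbreviate "piecewise linear" to PL. A length metric on a compact polyhedron is *polyhedral* if it is Euclidean on the simplices of some PL triangulation. If it is also CAT(0), these simplices are convex, because their segments are local geodesics.

**Lemma 2.1** (Reshetnyak; see Bridson and Haefliger 1999, II.11.1) *Let two Hadamard spaces $X,W$ be glued along a common nonempty closed convex subset $D$. Put $d(x,w)=\inf_{y\in D}(d(x,y)+d(y,w))$ for $x\in X$ and $w\in W$. Then $X\cup W$ is a Hadamard space in which $X$ and $W$ are convex.*

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map or a metric is semialgebraic if its graph is. We freely use the Tarski–Seidenberg theorem, semialgebraic choice, cylindrical decomposition and dimension theory (Bochnak et al. 1998). A *system* $(A;A_1,\dots,A_r)$ is a semialgebraic set with finitely many semialgebraic subsets. The symbol $\cong$ denotes a semialgebraic homeomorphism that matches the listed subsets.

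**Theorem 2.2** *Let $(A;A_1,\dots,A_r)$ be a system.*

(i) (Hardt; see Bochnak et al. 1998, Theorem 9.3.2) *If $g:A\to\mathbb R^m$ is continuous and semialgebraic, then $\mathbb R^m$ has a finite semialgebraic partition over each part of which $g$ is a semialgebraically trivial bundle of systems.*

(ii) (Shiota 1997, Chapter II) *If $A$ is compact and $g:A\to\mathbb R$ is continuous and semialgebraic, then $A$ has a semialgebraic triangulation in which $g$ is affine on each simplex and each $A_j$ is a union of open simplices.*

(iii) (Shiota and Yokoi 1984; Shiota 1997, 2014) *If two systems, each consisting of a compact polyhedron and finitely many subpolyhedra, are semialgebraically homeomorphic, then they are PL homeomorphic.*

Part (iii) also applies to unions $A_j$ of open simplices, since $A_j$ is a Boolean combination of the subpolyhedra $\overline{A_j}$, $\overline{\overline{A_j}\setminus A_j}$, and so on.

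Let $g:A\to\mathbb R$ be continuous and semialgebraic, with compact sublevel sets. For large $R$ we call $\{g\le R\}$ the *core* of $A$ and $\{g=R\}$ its *rim*. The *link* of a point $x$ is $\{\nu=\delta\}$ for small $\delta>0$, where $\nu\ge0$ is continuous and semialgebraic on a compact neighborhood of $x$ and vanishes only at $x$. The link is the rim of the punctured neighborhood, and $\{\nu\le\delta\}$ is a cone over it. Cores and links inherit the subsets of the system. We need the following uniqueness statements; compare Coste and Kurdyka (1992).

**Lemma 2.3** (i) *Up to $\cong$, the core together with its rim is independent of $g$ and $R$. In particular, links are well defined.*

(ii) *Let $S\cong\mathbb R^m$ be a subset of a compact system $A$, and let $\pi,\pi'$ be continuous semialgebraic retractions of a neighborhood of $S$ onto $S$. For $x\in S$ outside a set of dimension less than $m$, the links of $x$ in $\pi^{-1}(x)$ and in $\pi'^{-1}(x)$ are semialgebraically homeomorphic systems.*

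*Proof* (i) By Theorem 2.2(i) and (ii), the one-point compactification of $A$ is a triangulated core with a cone attached to its rim. The closed complement of a regular neighborhood of the cone point is again a core. By Theorem 2.2(iii), two choices of $g$ give PL homeomorphic pointed systems. Uniqueness of regular neighborhoods gives the claim.

(ii) Call the two links $L$ and $L'$. By Theorem 2.2(i), a generic $x$ has neighborhoods $V\cong\operatorname{cone}(L)\times[0,1]^m$ and $V'\cong\operatorname{cone}(L')\times[0,1]^m$, in which $S$ corresponds to the cone point times the cube. Triangulate $A$ compatibly with all these sets, and take an $m$-simplex of $S$ containing $x$. Its simplicial links in $V$ and in $V'$ coincide. By Theorem 2.2(iii) and PL invariance of links, this link is homeomorphic as a system to both $L$ and $L'$. □

A subset of a system is *pure* if, for every $j$, it is contained in $A_j$ or disjoint from $A_j$. An *elementary collapse* passes from a polyhedron $Q\cup B$ to $Q$, where $B$ is a PL $k$-ball and $B\cap Q$ is a PL $(k-1)$-ball in $\partial B$ (Rourke and Sanderson 1972). A compact system with closed subsets is *collapsible* if, after triangulation, it collapses to a point common to all its subsets, with every removed set $B\setminus Q$ pure. By Theorem 2.2(iii), this does not depend on the triangulation.

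**Assumption 2.4** The sets $E\subset\mathbb R^n$ and $C_1,\dots,C_N\subset E$, where $N\ge0$, are closed and semialgebraic. The function $f:E\to\mathbb R$ is continuous and semialgebraic and has compact sublevel sets. With $Z=\operatorname{argmin}_Ef$, the set $\Theta=Z\cap\bigcap_iC_i$ is nonempty.

**Definition 2.5** A *descent* is a continuous semialgebraic map $H:E\times[0,1]\to E$ with $H(x,0)=x$ and $H(x,1)=p$ for a fixed $p\in\Theta$, whose trajectories $\gamma_x=H(x,[0,1])$ satisfy the following conditions:

- (D1) $\gamma_{H(x,s)}=H(x,[s,1])$, and no two distinct points lie on each other's trajectories.
- (D2) If $x\in C_i$, then $\gamma_x\subset C_i$.
- (D3) If $y\in\gamma_x\setminus\{x\}$, then $f(y)\le f(x)$, with strict inequality when $x\notin Z$.

Condition (D1) says that the motion has no memory and no cycles. Write $y\preceq x$ if $y\in\gamma_x$. This is a closed semialgebraic partial order, and for $x\ne p$ the set $\gamma_x$ is an arc ordered by $\preceq$. A set is *invariant* if it contains the trajectories of its points.

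Fix $R>\min f$ such that $f$ is a trivial bundle of systems over $[R,\infty)$. If $E$ is compact, any $R>\max f$ will do. A semialgebraic triangulation $K$ of $\{f\le R\}$ is *admissible* if each $C_i$ meets it in a subcomplex $K_i$, the function $f$ is affine on simplices, and the vertices of each simplex take either one value or two consecutive values from the list $t_0<\dots<t_l$ of all vertex values. Such triangulations exist by Theorem 2.2(ii) and subdivision.

A simplex is *horizontal* if $f$ is constant on it. For a horizontal simplex $\rho$ at level $t_j>t_0$, its *descending link* is

$$M_\rho=\operatorname{Lk}(\rho,K)\cap\{f\le(t_{j-1}+t_j)/2\},$$

with the subsets $M_\rho\cap\operatorname{Lk}(\rho,K_i)$ for those $i$ such that $\rho\subset C_i$. This is a thickened form of the descending link of Bestvina and Brady (1997).

Let $\pi$ be the nearest point projection of $|K|$ onto $\rho$, and let $x$ be an interior point of $\rho$. Near $x$, the fibre $\pi^{-1}(x)$ is a cone over $\operatorname{Lk}(\rho,K)$, and $f-f(x)$ is linear on its rays. Hence

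$$M_\rho\cong\text{the core of the part }\{f<f(x)\}\text{ of the link of }x\text{ in }\pi^{-1}(x). \tag{2.2}$$

## 3 Main results

Five lemmas precede the main theorem. The first two build metrics, and the other three obtain collapses from a descent.

**Lemma 3.1** *Let $D$ be a nonempty closed convex subset of a Hadamard space $X$. Let $h:D\to[0,\infty)$ be continuous and concave, or let $h\equiv\infty$. For $\varepsilon>0$, give*

$$W=\{(y,s)\in D\times[0,\infty):s\le h(y)\} \tag{3.1}$$

*the metric $(d(y,y')^2+\varepsilon^2(s-s')^2)^{1/2}$, and glue it to $X$ along $D=D\times\{0\}$. Then $X\cup W$ is a Hadamard space. If $C$ is convex and $D\subset C\subset X$, then $C\cup W$ is convex. If $g$ is convex and $L$-Lipschitz on $C$ and $\kappa\ge\varepsilon L$, then the extension $g(y,s)=g(y)+\kappa s$ is convex on $C\cup W$.*

*Proof* The set $W$ is closed and convex in $D\times\mathbb R$, so Lemma 2.1 applies. A geodesic from a point of $C$ to a point of $W$ runs in $C$ up to some $y_0\in D$ and then runs in $W$. Thus $C\cup W$ is convex, and $g$ is convex on both parts of the geodesic.

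Take points $c\in C$ and $(y,s)\in W$ on the geodesic with midpoint $y_0$, and let $m$ be the midpoint of $c$ and $y$. By (2.1), $d(m,y_0)\le\varepsilon s/2$. Therefore

$$g(y_0)\le g(m)+\tfrac12L\varepsilon s\le\tfrac12\big(g(c)+g(y)+\kappa s\big).$$

So the left derivative of $g$ at $y_0$ does not exceed the right derivative. □

The next lemma drops the convexity of $D$ and the concavity of $h$. Attaching pieces over the simplices of $D$ follows Adiprasito and Funar (2015). To keep a prescribed function convex, we replace prisms by truncated cones.

**Lemma 3.2** *Let $Q$ be a compact polyhedron with a polyhedral semialgebraic Hadamard metric, a convex PL function $f$, and convex subpolyhedra $C_1,\dots,C_N$. Let $D\subset Q$ be any subpolyhedron, and let $h\ge0$ be PL on $D$ or $h\equiv\infty$. Define $W$ by (3.1), and put $f(y,s)=f(y)+s$. Then the metric extends to a semialgebraic Hadamard metric on $Q\cup W$ for which $Q$, $f$ and all the sets $C_i\cup\{(y,s)\in W:y\in C_i\}$ are convex. If $h$ is finite, this metric is polyhedral.*

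*Proof* Add a constant so that $f>0$, and suppose first that $h$ is finite. Triangulate $Q$ by Euclidean simplices so that $D$ and the $C_i$ are subcomplexes and $f,h$ are affine on simplices. Regard the vertices $v$ of $D$ as a basis of a vector space. For $\lambda=\sum\lambda_vv$, put

$$F(\lambda)=\sum f(v)\lambda_v,\qquad G(\lambda)=\sum\frac{f(v)}{f(v)+h(v)}\lambda_v.$$

For a simplex $\tau$ of $D$, let

$$W_\tau=\Big\{\lambda\ge0:\ \operatorname{supp}\lambda\subset\tau,\ \sum\lambda_v\ge1,\ G(\lambda)\le1\Big\}.$$

The vertices of $W_\tau$ are the vertices $v$ of $\tau$ and the points $v'=(1+h(v)/f(v))v$. Note that $F(v')=f(v)+h(v)$.

Order the vertices of $D$. For $\tau=[v_0,\dots,v_k]$, the simplex $\tau$ and the simplices $[v_0',\dots,v_j',v_j,\dots,v_k]$ with $h(v_j)>0$ triangulate $W_\tau$. The same list, with $v'$ read as $(v,h(v))$, triangulates the part of $W$ over $\tau$. This gives a PL identification of $W$ with $\bigcup_\tau W_\tau$ that fixes $D$ and turns $f$ into $F$.

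We attach the $W_\tau$ one at a time, in order of increasing dimension of $\tau$. For a subcomplex $A$ of $Q$, let $A^+$ be the union of $A$ and those $W_\tau$ with $\tau\subset A$ that are already attached. We maintain the following properties:

- The current space is a Hadamard space in which $Q$, $f$ and all $C_i^+$ are convex.
- For every simplex $\sigma$ of $D$, the set $\sigma^+$ is convex and $G$ is convex on it.

Both hold at the start. The next piece $W_\tau$ meets the current space in $\tau^+=\tau\cup\bigcup_{\sigma\subsetneq\tau}W_\sigma$. Put $w=\sum_{v\in\tau}v$. From a point of $W_\tau$, move in the direction $-w$ until a coordinate vanishes or the coordinates sum to 1. This shows that the point has a unique representation

$$y+sw,\qquad y\in\tau^+,\quad 0\le s\le\frac{1-G(y)}{G(w)}.$$

The base $\tau^+$ is convex and the upper bound is concave, so Lemma 3.1 applies. The functions $F$ and $G$ increase with $s$ at the constant positive rates $F(w)$ and $G(w)$. Being PL, they are Lipschitz on the finitely many convex sets concerned. For small $\varepsilon$, Lemma 3.1 therefore preserves both properties, since each $A^+$ either contains $\tau^+$ and gains $W_\tau$, or is unchanged. The new metric is polyhedral, and it is semialgebraic by the formula in Lemma 2.1.

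If $h\equiv\infty$, take $G=0$ and identify $(y,s)$ with $(1+s/f(y))y$. The same induction applies, with no upper bound on $s$. □

**Lemma 3.3** *Consider a compact system with closed subsets. Suppose that it can be reduced to a point common to all its subsets by finitely many removals, each of a pure, relatively open semialgebraic set $\cong A\times[0,1)$, with $A$ semialgebraic. Then the system is collapsible.*

*Proof* Decompose each $A$ into open simplices and remove them in order of decreasing dimension. We may thus assume that each removed set is $\cong\mathbb R^{k-1}\times[0,1)$ for some $k$. Triangulate the system compatibly with all stages.

Let $Q\subset Q'$ be consecutive stages, let $V$ be a regular neighborhood of $Q$ in $Q'$, and put $B=\overline{Q'\setminus V}$. Then $B$ is a core of $Q'\setminus Q$, with rim $B\cap V$. A half-space has a core that is a $k$-ball whose rim is a $(k-1)$-ball in its boundary. By Lemma 2.3(i) and Theorem 2.2(iii), $(B,B\cap V)$ is a PL pair of this kind. Hence $Q'$ collapses to $V$, which collapses to $Q$. Everything removed lies in the pure set $Q'\setminus Q$. □

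**Lemma 3.4** *Let Assumption 2.4 hold, let $H$ be a descent, and put $P=\{f\le R\}$. There are compact invariant semialgebraic sets $\{p\}=Q_0\subset\dots\subset Q_r=P$ with the following properties. Each "box" $e=Q_j\setminus Q_{j-1}$ is pure for $Z,C_1,\dots,C_N$. For each box there are a semialgebraic set $\sigma\subset e$ and a continuous semialgebraic map $\psi:\sigma\times[0,1]\to P$ such that:*

(i) *$\psi(z,\cdot)$ is a homeomorphism onto an initial arc of $\gamma_z$, with $\psi(z,0)=z$;*

(ii) *$\psi$ maps $\sigma\times[0,1)$ homeomorphically onto $e$.*

*Proof* Nonempty invariant sets are connected and contain $p$. It therefore suffices to take a compact invariant semialgebraic set $Q$ of dimension $k\ge1$ and to lower its dimension by removing finitely many boxes.

*Step 1: sources and junctions.* A *source* is a maximal point of $Q$. By compactness and Zorn's lemma, every point lies below a source. A *junction* is a point $y$ that is the highest common point of $\gamma_{x_1}$ and $\gamma_{x_2}$ for some $x_1,x_2\succ y$ in $Q$. We claim that both kinds of points form sets of dimension less than $k$.

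If the sources had dimension $k$, they would contain an open subset of $Q$ with a point $x\ne p$. But the points of $\gamma_x$ just below $x$ are not sources.

Let $J$ be the set of junctions, and choose $x_1(y),x_2(y)$ semialgebraically for $y\in J$. For $w\in Q$ and $i=1,2$, put

$$J_i(w)=\{y\in J:y\prec w\preceq x_i(y)\}\subset\gamma_w.$$

Call $(y,w)$ exceptional if, for some $i$, the point $y$ belongs to $J_i(w)$ but not to its interior in $\gamma_w$. For each $w$ there are finitely many such $y$, so the exceptional pairs form a set of dimension at most $k$.

If $\dim J=k$, some $y\in J\setminus\{p\}$ therefore occurs in only finitely many exceptional pairs. Choose $w_i$ with $y\prec w_i\preceq x_i(y)$ and $(y,w_i)$ not exceptional. A point $y'$ just below $y$ then belongs to $J_1(w_1)\cap J_2(w_2)$. Thus $y$ lies on the trajectories of both $x_1(y')$ and $x_2(y')$, although $y'\prec y$ is their highest common point. This contradiction proves the claim.

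*Step 2: leaves.* Triangulate $Q$ compatibly with the sources, the junctions, $p$, $Z$ and the $C_i$. Let $U$ be the union of the open $k$-simplices. For $x\in U$, take a source $w\succeq x$. The *leaf* of $x$ is the component of $\gamma_w\cap U$ containing $x$. It does not depend on $w$, because the trajectories of two sources first meet at a junction, which is outside $U$.

The leaves are open arcs that partition $U$. A leaf is determined by its upper endpoint $z$. A trajectory in $Q$ that meets the leaf either starts in it or passes through $z$. Define the *rank* of the leaf as the number of components of $\gamma_z\cap U$. The rank is semialgebraic and bounded, and it drops by one from each leaf to the next along a trajectory.

*Step 3: removing boxes.* We use descending induction on the rank $m$. Suppose that we have reached a compact invariant set $Q'\subset Q$ such that $Q'\cap U$ is a union of leaves, and those of rank greater than $m$ fill a set of dimension less than $k$.

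Let $S$ be the set of upper endpoints of the leaves of rank $m$ in $Q'$, so that $\dim S\le k-1$. Let $S_0$ consist of the points of $S$ that are not maximal in $Q'$. For $z\in S_0$, choose $x(z)\succ z$ in $Q'$ semialgebraically. The arcs $\{y:z\prec y\preceq x(z)\}$ are pairwise disjoint, since a trajectory meets at most one leaf of rank $m$. They meet $U$ only in leaves of higher rank. Hence $\dim S_0<k-1$.

Apply Theorem 2.2(i) to the family of closed leaves with their endpoints marked. Outside a set of dimension less than $k-1$, the set $S\setminus S_0$ is a finite disjoint union of cells $\sigma\cong\mathbb R^{k-1}$, each with a continuous semialgebraic map $\psi$ parametrizing its closed leaves as in (i). By invariance of domain, $\psi$ maps $\sigma\times(0,1)$ homeomorphically onto an open set $V\subset U$. Since the points of $\sigma$ are maximal in $Q'$,

$$e:=\sigma\cup V=\{x\in Q':\gamma_x\cap V\ne\emptyset\}.$$

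So $e$ is open in $Q'$, and $Q'\setminus e$ is invariant. The connected set $V$ lies in one open simplex and is therefore pure. Then $e$ is pure as well, because $Z$ and the $C_i$ are closed and invariant.

To verify (ii), suppose that $y_j=\psi(z_j,t_j)\to z\in\sigma$ with $t_j<1$. Choose $s$ with $H(z,s)\in V$. For large $j$, the point $H(y_j,s)$ lies in $V$, necessarily on the leaf of $z_j$. Hence $z_j\to z$, and then $t_j\to0$ by (i).

Remove these boxes one after another. The remaining leaves of rank $m$ fill a set of dimension less than $k$, so the induction continues. After rank 1, the remaining set has dimension less than $k$. □

**Lemma 3.5** *Let Assumption 2.4 hold, and suppose that a descent exists. Then every descending link of every admissible triangulation is collapsible.*

*Proof* Identify $P=\{f\le R\}$ with $|K|$, and fix the boxes of Lemma 3.4. Let $\rho$ be a horizontal simplex above the minimum. Normalize $f$ so that $f|_\rho=0$, and choose $c$ with $\min f<-c<0$. Let $\pi$ be the nearest point projection onto $\rho$. We choose a generic interior point $x$ of $\rho$, then a small $\delta>0$, and then a small $\varepsilon>0$. By (2.2), it suffices to treat

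$$M=\{y\in P:\pi(y)=x,\ |y-x|=\delta,\ f(y)\le-\varepsilon\}.$$

*Step 1: changing the slice.* The map $\pi$ is not constant on trajectories, so we replace it by one that is. For $z\in P$, let $z^*$ be the highest point of $\gamma_z$ with $f\le0$. By (D3) and closedness of $\preceq$, the map $z\mapsto z^*$ is continuous. Consider the compact semialgebraic set

$$Y=\{(y,f(y)z):y,z\in P,\ y\preceq z,\ -c\le f(y)\le0\}.$$

It contains $\rho=\rho\times\{0\}$. A point of $Y$ determines $z$ if $f(y)<0$, while $z^*=y$ if $f(y)=0$. Hence $z^*$ is a well defined continuous function on $Y$. Both $\pi(y)$ and $\pi(z^*)$ are retractions of $Y$ onto $\rho$.

Boxes contained in $Z$ miss $M$. Any other box $e$ has a copy of its part $\{-c\le f<0\}$ in $Y$, namely

$$\hat e=\{(y,f(y)z):z\in\sigma,\ y\in\psi(z,[0,1)),\ -c\le f(y)<0\}.$$

Take the sets $\hat e$ and $\{f(y)<0\}$ as the subsets of $Y$. Put $\mu(z)=|z^*-x|-f(z^*)$. We compute the links of $x$ in the fibres of the two retractions, using the functions $|y-x|$ and $\max(\mu(z),-f(y))$ respectively. By Lemma 2.3, the cores of the parts $\{f(y)<0\}$ of these links are homeomorphic systems.

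The first core meets $\hat e$ in a copy of $M\cap e$. To describe the second, use the coordinates $z$ and $s=-f(y)$ on $\hat e$, and put

$$\alpha(z)=-f(z^*),\qquad\beta(z)=-f(\psi(z,1)),\qquad\sigma_x=\{z\in\sigma:\pi(z^*)=x\}.$$

We obtain

$$M\cap e\cong T:=\{(z,s):z\in\sigma_x,\ \max(\alpha(z),\varepsilon)\le s<\beta(z),\ \max(\mu(z),s)=\delta\}. \tag{3.2}$$

*Step 2: removing $T$.* On the open part $\{s<\delta\}$ of $T$ we have $\mu(z)=\delta$, and $s$ ranges over

$$\big[\max(\alpha(z),\varepsilon),\ \min(\beta(z),\delta)\big).$$

The endpoints are continuous in $z$, so this part has the form $A\times[0,1)$. Remove it. Since $\alpha\le\mu$, what remains is $\{z\in\sigma_x:\mu(z)\le\delta<\beta(z)\}$.

The map $(\mu,\beta):\sigma_x\to\mathbb R^2$ is trivial over the cells of a cylindrical decomposition that does not depend on $\delta$. For small $\mu>0$, these cells are the graphs $\beta=g_j(\mu)$ of finitely many continuous monotone functions, together with the bands that they bound. For small $\delta$, each set $\{\mu\in(0,\delta]:g_j(\mu)>\delta\}$ is empty or has the form $(a,\delta]$. Indeed, it is all of $(0,\delta]$ if $g_j(0+)>0$, and otherwise it can be nonempty only if $g_j$ increases from 0.

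Consequently each band meets $\{0<\mu\le\delta<\beta\}$ in the empty set or a copy of $\mathbb R\times[0,1)$. Each graph meets it in the empty set or a copy of $[0,1)$. Remove the preimages of the bands first and then those of the graphs. Each is relatively open when it is removed, and each has the form $A\times[0,1)$.

Only points with $\mu(z)=0$ and $\beta(z)>\delta$ remain. For such a point, $x=z^*$ lies on $\psi(z,[0,1))$. Thus nothing remains if $x\notin e$. If $x\in e$, exactly one point remains, since $\delta$ is small.

*Step 3: conclusion.* Let $Q_j\setminus Q_{j-1}$ be the box containing $x$. For small $\delta$, the set $M$ misses the closed set $Q_{j-1}$. Apply Step 2 to the boxes with indices $r,r-1,\dots,j$. All removed sets are pure. The last point lies in the same box as $x$, and hence in every $C_i$ that contains $\rho$. Lemma 3.3 completes the proof. □

We can now prove the characterization.

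**Theorem 3.6** *Under Assumption 2.4, the following are equivalent:*

(a) *$E$ has a semialgebraic Hadamard metric for which $f$ and $C_1,\dots,C_N$ are convex.*

(b) *The problem has a descent in the sense of Definition 2.5.*

(c) *The system $(Z;Z\cap C_1,\dots,Z\cap C_N)$ is collapsible, and so are all descending links of some, equivalently every, admissible triangulation.*

*Proof* (a)⇒(b). Fix $p\in\Theta$ and put $H(x,s)=(1-s)x\oplus sp$. This map is continuous, and it is semialgebraic because it is defined by equations between distances. Uniqueness of geodesics gives (D1), and convexity gives (D2) and (D3).

(b)⇒(c) for every admissible triangulation. Each box of Lemma 3.4 is contained in $Z$ or disjoint from it. So the sets $Q_j\cap Z$ satisfy the hypothesis of Lemma 3.3. The descending links are collapsible by Lemma 3.5.

(c) for some admissible triangulation ⇒(a). We build $|K|$ from a point of $\Theta$. At each stage $Q$, we keep a polyhedral semialgebraic Hadamard metric for which $f|_Q$ and all $C_i\cap Q$ are convex.

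Call $Q\subset Q\cup B$ a *step* if it has the following properties:

- $(B,B\cap Q)$ is PL identified with the join pair $(u*A,u*\partial A)$, where $A$ is a simplex, and $f$ is affine on $u*A$.
- $B\setminus Q$ is pure.
- Either $f(u)<\max_Af$, or $f$ is constant on $Q\cup B$.

We first show that the metric extends over a step. Let $\lambda$ be the barycentric coordinate of $u$. For an interior point $w$ of $A$, every point of $B$ has a unique representation

$$y+s(w-u),\qquad y\in u*\partial A,\quad0\le s\le\lambda(y).$$

If $f(u)<\max_Af$, choose $w$ with $f(w)>f(u)$, rescale $s$, and apply Lemma 3.2 with $h=(f(w)-f(u))\lambda$. If $f$ is constant, apply Lemma 3.2 with $h=\lambda$ and ignore its conclusion about the function. By purity, each closed set $C_i$ either contains $B$ or gains no new points. In both cases it stays convex.

It remains to build $|K|$ by steps. Reversing the collapse of $Z$ builds $Z$. Next, take a derived subdivision $K'$ in which the new vertex of each nonhorizontal simplex lies halfway between its two levels. For a horizontal simplex $\eta$ of $K'$ above the minimum, let $L_\eta$ be the subcomplex of its link spanned by the lower vertices, with the subsets induced by the links in the $K_i'$ that contain $\eta$. There are two cases.

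- Suppose that $\eta$ is a chain of horizontal simplices of $K$, with largest member $\rho$. The vertices of $L_\eta$ correspond to the simplices $\rho*\sigma$ for which $\sigma\in\operatorname{Lk}(\rho,K)$ has a lower vertex. Hence $L_\eta$ is isomorphic to $M_\rho$ as a system.
- Suppose that $\eta$ is a chain of nonhorizontal simplices. Then $L_\eta$ is the lower face of the smallest member, and all its distinguished subsets are equal to it.

In both cases $L_\eta$ is collapsible, and $f$ is constant on it.

Every simplex of $K'$ has a horizontal top face. Order the $\eta$ by level and then by dimension. Then $|K|$ is obtained from $Z$ by attaching each $\eta*L_\eta$ along $\partial\eta*L_\eta$. Let $v$ be the point to which $L_\eta$ collapses. First attach $v*\eta$ along $v*\partial\eta$. This is a step, since $v$ lies in all the distinguished subsets of $L_\eta$.

Now reverse the collapse of $L_\eta$. Each of its expansions is PL equivalent to attaching a simplex $u*\sigma$ along $u*\partial\sigma$. Its join with $\eta$ attaches $u*(\eta*\sigma)$ along $u*\partial(\eta*\sigma)$. The added set is pure and $f(u)<f|_\eta$, so this is also a step.

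We have now metrized $\{f\le R\}$. If $E$ is not compact, the rest of the system is a product over $[R,\infty)$. Lemma 3.2 with $D=\{f=R\}$ and $h\equiv\infty$ finishes the construction. □

Without an objective, we obtain a characterization of the semialgebraic solution sets that can be convexified together.

**Corollary 3.7** *Let $E$ and $C_1,\dots,C_N\subset E$ be closed semialgebraic sets with a common point. The following are equivalent:*

(i) *$E$ has a semialgebraic Hadamard metric for which all $C_i$ are convex.*

(ii) *$E$ has a complete, uniquely geodesic, semialgebraic metric for which all $C_i$ are convex.*

(iii) *The core of $(E;C_1,\dots,C_N)$ is collapsible.*

*In particular, a compact polyhedron is collapsible if and only if it has a semialgebraic uniquely geodesic metric, and if and only if it has a semialgebraic free contraction.*

*Proof* Clearly (i) implies (ii). Under (ii), closed balls are compact by the Hopf–Rinow theorem, so geodesics depend continuously on their endpoints. A large ball about a common point is a core, and its geodesic contraction is a descent for $f=0$. Theorem 3.6 gives (iii). Under (iii), metrize the core as in Theorem 3.6, and apply Lemma 3.2 to its rim with $h\equiv\infty$. Finally, a free contraction satisfies (D1), and a collapsible polyhedron has a PL free contraction (Gorelov 2021). □

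The last assertion extends Gorelov's theorem, for collapses to a point, from PL to semialgebraic contractions. It also characterizes collapsibility by metrics without referring to a triangulation.

Outside $Z$, condition (c) is local, which gives a first-order test. Below, $\partial$ denotes the Clarke subdifferential (Clarke 1983).

**Corollary 3.8** *Let $f,g_1,\dots,g_r:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. Suppose that $E=\{g_1\le0,\dots,g_r\le0\}$ is nonempty and that $f|_E$ has compact sublevel sets. Suppose also that every Fritz John point, that is, every $x\in E$ with*

$$0\in\operatorname{conv}\Big(\partial f(x)\cup\bigcup_{g_j(x)=0}\partial g_j(x)\Big),$$

*belongs to $Z=\operatorname{argmin}_Ef$. Then $f$ is convex for some semialgebraic Hadamard metric on $E$ if and only if $Z$ is collapsible. In particular, such a metric exists if there is only one Fritz John point.*

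*Proof* By Theorem 3.6, we only need to show that each $M_\rho$ is collapsible. Take an interior point $x$ of $\rho$. By separation and upper semicontinuity of $\partial$, there is a vector $v$ such that, near $x$, the function $f$ and the active $g_j$ strictly decrease in all directions close to $v$.

Put $p'=x+\delta v$ with $\delta$ small. Let $V$ be the intersection of $E$ with the convex hull of $p'$ and a much smaller closed ball about $x$. The segments to $p'$ form a descent on the compact neighborhood $V$ of $x$.

Take an admissible triangulation of $V$ in which $\rho\cap V$ is a subcomplex, and a simplex $\rho'\subset\rho$ with $x\in\rho'$ and $\dim\rho'=\dim\rho$. By (2.2) and Lemma 2.3, $M_\rho\cong M_{\rho'}$. The latter is collapsible by Lemma 3.5. □

In the plane, the restriction to semialgebraic metrics loses nothing. For $I\subset\{1,\dots,N\}$, write $C_I=\bigcap_{i\in I}C_i$, with $C_\emptyset=E$.

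**Corollary 3.9** *Let Assumption 2.4 hold with $n=2$. Then the conditions of Theorem 3.6 are also equivalent to each of the following:*

(d) *Some Hadamard metric on $E$, not necessarily semialgebraic, makes $f$ and all $C_i$ convex.*

(e) *For every $I$, the set $Z\cap C_I$ is contractible, and for every $x\in C_I\setminus Z$ the set $A_\delta=\{y\in C_I:f(y)<f(x),\ |y-x|<\delta\}$ is contractible for all small $\delta>0$.*

*Proof* Clearly (a) implies (d). Under (d), the set $Z\cap C_I$ is convex and hence contractible. By the local cone structure, the inclusion $A_{\delta'}\subset A_\delta$ is a homotopy equivalence for small $\delta'<\delta$. For suitable $\delta'$, it factors through the intersection of $C_I\cap\{f<f(x)\}$ with a metric ball about $x$. This intersection is nonempty and convex, so (e) holds.

Assume (e). For $x$ interior to $\rho$, the set $A_\delta$ is homotopy equivalent to the corresponding intersection of subsets of $M_\rho$. Thus each system $(P;P_i)$ in (c) is planar or is a graph, and all its intersections $P_I$ are contractible.

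A contractible complex $P$ of this kind collapses to any contractible subcomplex $Q$. Indeed, $H_2(P,Q;\mathbb Z/2)=0$ and each edge lies in at most two triangles. So there is a free edge outside $Q$ as long as a triangle outside $Q$ remains. Once none remains, $P/Q$ is a tree.

For a proper set of indices $I$, the union $\bigcup_{j\notin I}P_{I\cup\{j\}}$ is contractible by the nerve theorem. Collapse $P_I$ onto this union, in order of increasing $|I|$, and finally collapse $\bigcap_iP_i$ to a point. These collapses remove pure sets, so (c) holds. □

The new metric also yields an iterative algorithm for (1.1).

**Corollary 3.10** *Let Assumption 2.4 hold, suppose that a descent exists, and let $d$ be a metric as in Theorem 3.6(a). Let $\Pi_i$ be the metric projection onto $C_i$, and let $x_1\in E$. Then the sequence defined by*

$$\begin{cases}z_k=\operatorname{argmin}_{y\in E}\big\{f(y)+\tfrac12d(x_k,y)^2\big\},\\ x_{k+1}=\Pi_N\circ\dots\circ\Pi_1(z_k)\end{cases}$$

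*satisfies $|x_k-x^*|=O(k^{-a})$ for some $x^*\in\Theta$ and some $a>0$.*

*Proof* Write $x_{k+1}=Tx_k$. Each factor $S$ of $T$ is nonexpansive and satisfies $d(Sx,q)^2+d(x,Sx)^2\le d(x,q)^2$ for $q\in\Theta$ (Bačák 2014). Hence the fixed point set of $T$ is $\Theta$, and

$$d(Tx,q)^2\le d(x,q)^2-\tfrac1{N+1}d(x,Tx)^2.$$

The map $T$ is semialgebraic and the iterates stay in a compact ball. On this ball, the Łojasiewicz inequality (Bochnak et al. 1998, Corollary 2.6.7) gives $d(x,\Theta)^m\le c\,d(x,Tx)$ for some $m>1$. So $a_k=d(x_k,\Theta)^2$ satisfies $a_{k+1}\le a_k-c'a_k^m$ with $c'>0$, and therefore $a_k=O(k^{-1/(m-1)})$.

Also $d(x_j,x_k)\le2\sqrt{a_k}$ for $j\ge k$, so $x_k$ converges in $d$ at a polynomial rate to a point of $\Theta$. A second application of the Łojasiewicz inequality bounds $|x-y|$ on the ball by a multiple of a positive power of $d(x,y)$. □

## 4 Examples

The first example shows that singular Hadamard spaces convexify more problems than Hadamard manifolds do.

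**Example 4.1** Let $E$ be the closed unit disc, let $f(x)=x_1^2x_2^2$, and let the $C_i$ be the intersections of $E$ with any closed semialgebraic cones with vertex 0. Then $H(x,s)=(1-s)x$ is a descent, so Theorem 3.6 applies. The minimum set is a cross. A closed convex subset of a Hadamard manifold is a topological manifold with boundary (Cheeger and Gromoll 1972). So this problem cannot be identified with a convex problem on a closed convex subset of any Hadamard manifold.

For $f$ alone, there is an explicit metric on all of $\mathbb R^2$. On each of the eight sectors bounded by the axes and the diagonals, take $u=\big||x_1|-|x_2|\big|$ and $v=|x_1x_2|$ as Euclidean coordinates. The result is a Euclidean cone of angle $4\pi$, on which $f=v^2$ is the squared distance to the convex set $\{x_1x_2=0\}$.

The next two examples show that condition (e) is not sufficient in $\mathbb R^3$, even for arbitrary Hadamard metrics.

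**Example 4.2** Let $Z\subset\mathbb R^3$ be Bing's house with two rooms, a contractible polyhedron whose regular neighborhood is a ball. Take a PL function on this ball that vanishes exactly on $Z$ and is the collar coordinate elsewhere, and extend it along the exterior collar. The resulting semialgebraic function $f$ has compact sublevel sets, and off $Z$ it is locally a coordinate function. Hence (e) holds.

Suppose that $Z$ is convex for some Hadamard metric. Take $p\in Z$ and a point $x\in Z$ farthest from $p$. Geodesics to $p$ contract both $Z$ and $Z\setminus\{x\}$, so $H_2(Z,Z\setminus\{x\})=0$. This is impossible, because the link of every point of Bing's house is a graph containing a cycle. Thus no Hadamard metric makes $f$ convex.

**Example 4.3** Let $E$ be a cube, let $f=0$, and let $C_1$ be a polygonal arc that joins two opposite faces through the interior and is tied in a trefoil knot. Both sets are PL balls.

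If $C_1$ were convex for a Hadamard metric, moving each point most of the way to its projection onto $C_1$ would deform $E\setminus C_1$, within itself, into a deleted tubular neighborhood of $C_1$. The trefoil group would then be cyclic, which is false. So the way in which a solution set is embedded also matters.

The last example shows that the restriction on the metric in Theorem 3.6 is needed in high dimensions.

**Example 4.4** Berstein et al. (1978) constructed compact polyhedra $E$ that are homeomorphic to balls but are not collapsible. Such an $E$ has a Hadamard metric, pulled back from the ball. By Corollary 3.7 it has no semialgebraic one. For $f=0$ and $N=0$, condition (d) therefore holds while (a), (b) and (c) fail.
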